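# The Number of Matrix Normal Components Needed to Approximate a Non-Separable Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matrix normal mixtures are used for clustering images because each component has a separable covariance matrix with few parameters. A sparse precision matrix need not be separable, however, and the mixture must then imitate one cluster with several components. We determine how far this can succeed when the cluster is Gaussian and each component has its own unrestricted mean, row covariance and column covariance. For every nonsingular covariance matrix, we prove a lower bound on the Kullback–Leibler error and attain it up to explicit remainder terms. For a stationary field with a continuous positive spectral density on a growing $p\times q$ grid, any fixed total variation error in $(0,1)$ takes $\exp\{(w+o(1))pq\}$ components. The exponent $w$ is given by an optimal transport problem and is positive unless the spectral density is separable. For the nearest-neighbor Gaussian field on a $p\times p$ grid, we also find the second term of the exponent, which has order $p^{6/5}$, with its exact constant. The results concern the fitted distribution, not the misclustering rate.

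**Keywords:** matrix normal distribution; mixture model; separable covariance; lower bound; common information; optimal transport

## 1. Introduction

A Gaussian model for a $p\times q$ image has $pq(pq+1)/2$ covariance parameters. The matrix normal model assumes that the covariance is separable, that is, of the form $V\otimes U$, and needs only about $(p^2+q^2)/2$. Ref. [1] introduced mixtures of these distributions for clustering, and Ref. [2] penalized their means. Heo and Baek [3] added lasso penalties on $U^{-1}$ and $V^{-1}$ and studied consistency under a correctly specified model. Ref. [4] developed related penalties.

Ref. [3] recommends its model as a parsimonious description of data with a sparse precision matrix. Its first simulation specifies a tridiagonal $400\times400$ precision matrix for $20\times20$ images. As printed, that matrix is sparse but is not a Kronecker product, because it links the last pixel of each column to the first pixel of the next. Since the number of components $G$ is also a tuning parameter in [3], one may hope that a moderately larger $G$ repairs such a mismatch. This paper asks how large $G$ has to be.

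For $G=1$, the best approximation in Kullback–Leibler divergence is described by the Kronecker-core decomposition of [5]. Ref. [6] studies the representation of covariances by sums of Kronecker products, which concerns second moments only. Ref. [7] finds the order needed to approximate Gaussian location mixtures with a fixed kernel. The closest theory is that of Wyner's common information [8], which counts the product distributions needed in a mixture. Its Gaussian value is known [9], Ref. [10] solves a relaxed Gaussian version by reverse water-filling, and Ref. [11] proves an exponential strong converse for discrete memoryless sources.

These results do not cover matrix normal mixtures. The components need not factorize in any common coordinates, their covariances need not commute, and the separable matrices do not form a convex set. We know of no earlier sharp bound for $G>1$. Table A1 in Appendix A gives a comparison. Our contributions are the following.

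1. For every nonsingular Gaussian target, we bound the Kullback–Leibler error of all $G$-component matrix normal mixtures from below. Up to explicit remainders, the bound is attained by a mixture in which all components but one share a covariance.
2. For stationary Gaussian fields with a continuous positive spectral density, we find the exact exponential growth rate of the number of components. Below this rate, the total variation distance tends to one exponentially fast.
3. For the nearest-neighbor Gaussian field on a square grid, we obtain a two-term expansion of the logarithm of this number.

Section 2 states the results, and Section 3 gives two examples, including the design of [3]. Section 4 concludes. The lemmas and the proofs of the theorems are in Appendices B and C.

## 2. Method

### 2.1. The Model and Its Approximation Error

Let $d=pq$, and identify a $p\times q$ matrix $X$ with $x=\mathrm{vec}(X)$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the positive semidefinite order, and $y_+=\max(y,0)$.

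Let $\mathcal K$ be the set of matrices $V\otimes U$, where $U$ is $p\times p$, $V$ is $q\times q$, and both are positive definite. Let $\mathcal Q_G$ be the set of mixtures

$$Q=\sum_{j=1}^G\pi_jN(m_j,K_j),\qquad m_j\in\mathbb R^d,\quad K_j\in\mathcal K.$$

The target is $P=N(0,\Sigma)$ with $\Sigma\succ0$. A nonzero mean can be removed by translation. We denote the densities of $P$ and $Q$ by $f$ and $g$, and use

$$\mathrm{KL}(P\|Q)=\int f\log(f/g),\qquad \mathrm{TV}(P,Q)=1-\int\min(f,g).$$

For $0<\epsilon<1$, let $G_\epsilon$ be the least $G$ such that $\mathrm{TV}(P,Q)\le\epsilon$ for some $Q\in\mathcal Q_G$.

### 2.2. Two Determinant Programs and Core Matrices

The divergence of $N(0,A)$ from $N(0,B)$ is

$$\delta(A,B)=\tfrac12\{\mathrm{tr}(B^{-1}A)-d-\log\det(B^{-1}A)\}.$$

For $R\ge0$, define

$$D(R)=\min\Big\{\delta(\Delta,K):K\in\mathcal K,\ 0\prec\Delta\preceq\Sigma,\ \tfrac12\log\frac{\det\Sigma}{\det\Delta}\le R\Big\},\tag{1}$$

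$$W=\min\Big\{\tfrac12\log\frac{\det\Sigma}{\det K}:K\in\mathcal K,\ K\preceq\Sigma\Big\}.\tag{2}$$

Let $\mathcal L$ be the linear space of matrices $I_q\otimes A+B\otimes I_p$ with $A$ and $B$ symmetric. Then $\mathcal K=\exp\mathcal L$ is closed in the positive definite cone. The sublevel sets in (1) and (2) are therefore compact, and the minima are attained. Moreover, $D(R)=0$ exactly when $R\ge W$.

The approximation errors, $D$ and $W$ are unchanged by invertible transformations $X\mapsto AXB^T$. We may thus choose coordinates in which a given $K\in\mathcal K$ equals $I$.

Following [5], but allowing singular matrices, we call $\Gamma\succeq0$ a *core* if $\mathrm{tr}(\Gamma L)=\mathrm{tr}L$ for all $L\in\mathcal L$. A core satisfies

$$\mathrm{tr}\,\Gamma=d,\qquad \mathrm{tr}(\Gamma\log K)=\log\det K\quad\text{for all }K\in\mathcal K.\tag{3}$$

Identity (3) allows one matrix $\Gamma$ to control all components at once. Since the logarithm is operator monotone, it also gives

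$$W\ge\tfrac12\mathrm{tr}\{(I-\Gamma)\log\Sigma\}.\tag{4}$$

### 2.3. Bounds for an Arbitrary Covariance Matrix

Put $r(R,\epsilon)=3\sqrt{R\log(2/\epsilon)}+4\log(2/\epsilon)$.

**Theorem 1.** *Let $\Sigma\succ0$ have condition number $\kappa$.*

*(1) Every $Q\in\mathcal Q_G$ satisfies $\mathrm{KL}(P\|Q)\ge D(\log G)$.*

*(2) Let $R\ge0$, $0<\epsilon<1$ and $G\ge1+\exp\{R+r(R,\epsilon)\}$. Then some $Q\in\mathcal Q_G$, in which all components but one share a covariance, satisfies*

$$\mathrm{KL}(P\|Q)\le D(R)+\big(3+\tfrac d2\log\kappa\big)\sqrt\epsilon .$$

The last term can be made at most one with $\log(2/\epsilon)=O(\log(3+d\log\kappa))$. Hence $D$ describes the whole trade-off between error and number of components, up to these remainders.

**Theorem 2.** *Let $\Sigma\succ0$, $0<\epsilon<1$ and $\eta=-\log(1-\epsilon)$.*

*(1) $G_\epsilon\le\lceil\exp\{W+r(W,\epsilon)\}\rceil$.*

*(2) For every core $\Gamma$,*

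$$\log G_\epsilon\ge\tfrac12\mathrm{tr}\{(I-\Gamma)\log\Sigma\}-3\sqrt\eta\,\|I-\Gamma\|_F-2\eta\|\Gamma\|.\tag{5}$$

*(3) In coordinates where $K=I$ attains (2), some core gives equality in (4). Consequently, $\log G_\epsilon\ge W-(3\sqrt\eta+2\eta)d$.*

Theorem 1 also applies to a population with several clusters.

**Corollary 1.** *Let $P_0=\sum_{k=1}^{G_0}\tau_kP_k$ with $P_k=N(\mu_k,\Sigma_k)$ and $\Sigma_k\succ0$. Let $D_k$ be the function (1) for $\Sigma_k$. Every $Q\in\mathcal Q_G$ satisfies*

$$\mathrm{KL}(P_0\|Q)\ge\sum_k\tau_kD_k(\log G)-\log G_0.$$

*In particular, this holds for the fitted model of [3], for every sample and all tuning parameters.*

**Proof.** Since $P_0\ge\tau_kP_k$, we have $\mathrm{KL}(P_0\|Q)\ge\sum_k\tau_k\{\mathrm{KL}(P_k\|Q)+\log\tau_k\}$. Apply Theorem 1(1) and $\sum_k\tau_k\log\tau_k\ge-\log G_0$. □

### 2.4. Asymptotic Theory

Let $\mu$ be the uniform probability measure on the torus $[-\pi,\pi)^2$. For a real function $\phi$ with $\phi(-\omega)=\phi(\omega)$, let $T(\phi)$ be the $d\times d$ matrix with entries $\int e^{i\langle u-u',\omega\rangle}\phi(\omega)\,d\mu$, where $u,u'$ range over the $p\times q$ grid. A real stationary field with spectral density $s$ has covariance $T(s)$.

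**Theorem 3.** *Let $\Sigma=T(s)$, where $s$ is a fixed continuous positive spectral density. Put*

$$w=\frac12\Big\{\int\log s\,d\mu-\min_\gamma\int\log s\,d\gamma\Big\},\tag{6}$$

*where $\gamma$ ranges over probability measures on the torus whose two marginals are uniform. Then $w>0$ unless $s(\omega_1,\omega_2)=s_1(\omega_1)s_2(\omega_2)$. As $\min(p,q)\to\infty$, the following hold.*

*(1) For every fixed $\epsilon\in(0,1)$, $(pq)^{-1}\log G_\epsilon\to w$.*

*(2) For every $w'<w$, there is $c>0$ such that, eventually, every matrix normal mixture with at most $e^{w'pq}$ components satisfies $\mathrm{TV}(P,Q)\ge1-e^{-cpq}$.*

Let $A_p$ be the adjacency matrix of the path on $p$ vertices. The nearest-neighbor field on the $p\times p$ grid has

$$\Sigma^{-1}=I-\frac\rho4(I_p\otimes A_p+A_p\otimes I_p),\qquad0<\rho\le1.\tag{7}$$

This precision matrix has at most five nonzero entries per row. The case $\rho=1$ is the Gaussian free field with zero boundary values.

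**Theorem 4.** *Fix $\rho\in(0,1]$ and $\epsilon\in(0,1)$, and let $z=\Phi^{-1}\{(1+\epsilon)/2\}$, where $\Phi$ is the standard normal distribution function. For (7), $W=\frac12\log\det\Sigma$. As $p\to\infty$,*

$$\log G_\epsilon=w_\rho\,p^2-\Big\{\tfrac14S^{3/5}(15\pi\rho z^2)^{2/5}+o(1)\Big\}p^{6/5},\tag{8}$$

*where $S=\int_0^1(\sin\pi t)^{2/3}dt\approx0.713$ and*

$$w_\rho=-\frac1{2\pi^2}\int_0^\pi\!\!\int_0^\pi\log\Big\{1-\frac\rho2(\cos\omega_1+\cos\omega_2)\Big\}d\omega_1d\omega_2>0.$$

For $\rho=1$, the classical square-lattice integral gives $w_1=\log2-2\mathcal C/\pi\approx0.110$, where $\mathcal C$ is Catalan's constant.

The second term in (8) is larger than the order $\sqrt d=p$ that the central limit theorem would suggest. The optimal separable covariance touches $\Sigma$ along a curve of frequencies. A tolerance $\epsilon$ allows it to exceed $\Sigma$ on a band of about $p^{3/5}$ frequencies around each point of that curve.

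## 3. Examples

### 3.1. Banded Precision Structure

Let $p,q\ge2$ and $\Sigma^{-1}=I+\rho A_d$ with $0<\rho<1/2$. The first cluster in Scenario 1 of [3] has $p=q=20$ and $\rho=0.2$.

Write $A_d=I_q\otimes A_p+B$. The matrix $B$ joins $q-1$ disjoint pairs of pixels, so its nonzero eigenvalues are $\pm1$, each with multiplicity $q-1$. The two pixels of each pair differ in both row and column. Hence $I+\beta B$ is a core for $|\beta|\le1$.

In the power series of $\log(I+\rho A_d)$, only odd powers contribute to the $(k,k+1)$ entries, and their contributions are nonnegative. Therefore $-\mathrm{tr}(B\log\Sigma)\ge2\rho(q-1)$.

Put $y=\{\rho-(\log G)/(q-1)\}_+$. Lemma A2 with $\tilde P=P$, $H=-\beta B$ and $\beta=\tanh y$ gives

$$\mathrm{KL}(P\|Q)\ge(q-1)\log\cosh y\qquad\text{for all }Q\in\mathcal Q_G.$$

For the values in [3] and a single component, this is more than $0.37$. No sample size removes this error.

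For an upper bound, take $K^{-1}=I_q\otimes\{I_p+\rho A_p+\rho(e_1e_1^T+e_pe_p^T)\}$. The matrix $K^{-1}-\Sigma^{-1}$ is positive semidefinite with trace $2\rho q$, so

$$W\le\tfrac12\mathrm{tr}\{\Sigma(K^{-1}-\Sigma^{-1})\}\le\rho q/(1-2\rho).$$

Theorem 2 with $\Gamma=I+B$ now shows, for fixed $\rho$ and $\epsilon$, that

$$\rho q-O(\sqrt q)\le\log G_\epsilon\le\frac{\rho q}{1-2\rho}+O(\sqrt q).$$

Thus the $q-1$ links between columns force exponentially many components in $q$.

### 3.2. A Rank-One Perturbation

Let $p=q$, $u=\mathrm{vec}(I_p)/\sqrt p$ and $\Sigma=I-uu^T/2$. The matrix $\Gamma=d\,uu^T$ is a core. Using it in (4), and $K=I/2$ in (2), gives $W=\frac{d-1}2\log2$. Theorem 2(3) yields

$$\log G_{0.01}\ge0.025\,p^2-0.35.$$

On the other hand, $\mathrm{TV}\{P,N(0,I)\}=\mathrm{TV}\{N(0,\frac12),N(0,1)\}<0.17$, so $G_{0.17}=1$. A change of variance in a single direction can therefore require exponentially many components in $p^2$. The example also shows that Theorem 2(3) needs a correction of order $d$, and that for general covariances the exponent depends on $\epsilon$.

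## 4. Conclusions

The consistency theory of [3] assumes separable clusters. For sparse but non-separable Gaussian clusters, enlarging the mixture can restore the fit, and we have determined the cost. For the nearest-neighbor field, the number of components must be exponential in the number of pixels, whereas one unrestricted Gaussian has only quadratically many parameters. No penalty or fitting algorithm avoids this, and component-specific covariances do not improve the exponent.

The proofs of Theorems 1 and 2 use only two properties of $\mathcal K$: $\log\mathcal K$ is a linear space containing $I$, and whitening by a member of $\mathcal K$ preserves $\mathcal K$. They therefore also cover tensor normal mixtures, an extension proposed in [3].

Skewed and heavy-tailed components are not covered. The results also do not bound the misclustering rate, since a poor density estimate can still separate distant clusters.

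## Appendix A. Comparison with Earlier Results

**Table A1.** Approximation results for restricted models.

| Reference | Components | Target | Result |
|---|---|---|---|
| [5] | One matrix normal | Gaussian | Best KL approximation |
| [7] | Translates of a fixed Gaussian | Location mixtures | Order of $G$ |
| [8–11] | Products over two fixed blocks | Independent copies of a pair | Exponent, relaxation, discrete strong converse |
| Theorem 1 | Arbitrary matrix normals | Gaussian | KL trade-off |
| Theorem 3 | Arbitrary matrix normals | Gaussian field with continuous positive spectrum | Exponent, strong converse |
| Theorem 4 | Arbitrary matrix normals | Field (7) | Two-term expansion |

## Appendix B. Four Lemmas

We use the Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$ for symmetric matrices, and the operator monotonicity and concavity of the logarithm [12]. For $t\ge-1$, put $\psi(t)=(1+t)\log(1+t)-t$. Then $\psi(t)\le t^2$, and $e^y-1-y\ge ty-\psi(t)$ for all real $y$.

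**Lemma A1.** *If $A,B\succ0$ and $H\succeq-I$, then*

$$2\delta(A,B)\ge\mathrm{tr}\{H(\log A-\log B)-\psi(H)\}.$$

**Proof.** Put $Y=\log A-\log B$. The Golden–Thompson inequality gives $2\delta(A,B)\ge\mathrm{tr}(e^Y-I-Y)$. In an eigenbasis of $H$, Jensen's inequality gives $(e^Y)_{ii}\ge e^{Y_{ii}}$. Apply the scalar inequality above to each $Y_{ii}$ and sum. □

**Lemma A2.** *Let $\tilde P$ have a density bounded by a multiple of $f$, second moment matrix $\tilde\Sigma$, and differential entropy $h(\tilde P)$. Put $\nu=\frac12\log\det(2\pi e\tilde\Sigma)-h(\tilde P)\ge0$. Suppose that $I+H$ is a core and $H\preceq\beta I$ with $\beta\ge0$. Then every $Q\in\mathcal Q_G$ satisfies*

$$2\,\mathrm{KL}(\tilde P\|Q)\ge\mathrm{tr}\{H\log\tilde\Sigma-\psi(H)\}-2\beta(\log G+\nu).$$

**Proof.** Discard components of weight zero, and let $g_j$ be the density of $Q_j=N(m_j,K_j)$. Draw $x\sim\tilde P$, and then a label $J$ with the E-step probabilities $\pi_jg_j(x)/g(x)$. Let $\tilde\pi_j=\Pr(J=j)$. Let $\tilde P_j$ and $\Delta_j$ be the law and covariance of $x$ given $J=j$. These laws have bounded densities and finite second moments, so their entropies are finite.

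The chain rule and the Gaussian maximum entropy property give

$$\mathrm{KL}(\tilde P\|Q)=\sum_j\tilde\pi_j\log\frac{\tilde\pi_j}{\pi_j}+\sum_j\tilde\pi_j\mathrm{KL}(\tilde P_j\|Q_j)\ge\sum_j\tilde\pi_j\delta(\Delta_j,K_j).$$

By (3), $\mathrm{tr}(H\log K_j)=0$ for every $j$. Lemma A1 therefore gives

$$2\,\mathrm{KL}(\tilde P\|Q)\ge\sum_j\tilde\pi_j\big[\beta\log\det\Delta_j-\mathrm{tr}\{(\beta I-H)\log\Delta_j\}\big]-\mathrm{tr}\,\psi(H).\tag{A1}$$

As in Wyner's converse [8], $h(x\mid J)\ge h(x)-\log G$. With the maximum entropy property, this yields

$$\sum_j\tilde\pi_j\log\det\Delta_j\ge\log\det\tilde\Sigma-2\nu-2\log G.$$

Also, $\sum_j\tilde\pi_j\Delta_j\preceq\tilde\Sigma$, so $\sum_j\tilde\pi_j\log\Delta_j\preceq\log\tilde\Sigma$. Substitute both bounds into (A1), using $\beta I-H\succeq0$. □

The next lemma is the standard soft covering argument [8,13], with explicit Gaussian constants.

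**Lemma A3.** *Suppose that $0\prec\Delta\preceq\Sigma$ and $\frac12\log(\det\Sigma/\det\Delta)\le R$. For $0<\epsilon<1$ and every integer $N\ge e^{R+r(R,\epsilon)}$, there are $m_1,\dots,m_N$ such that $\bar P=N^{-1}\sum_jN(m_j,\Delta)$ satisfies $\mathrm{TV}(P,\bar P)\le\epsilon$.*

**Proof.** By a linear transformation, assume that $\Sigma=I$ and $\Delta=\mathrm{diag}(c_i)$. Let $m\sim N(0,I-\Delta)$ and $x\mid m\sim N(m,\Delta)$. Put $\iota(x,m)=\log\{f(x\mid m)/f(x)\}$. This variable has the law of

$$-\tfrac12\sum_i\log c_i+\sum_i\sqrt{1-c_i}\,\xi_i\xi_i',$$

where the $\xi_i,\xi_i'$ are independent standard normal variables.

Since $\sum_i(1-c_i)\le2R$, for $0<u\le1/2$ we have

$$Ee^{u(\iota-R)}\le\prod_i\{1-u^2(1-c_i)\}^{-1/2}\le e^{2Ru^2}.$$

Let $\ell=\log(2/\epsilon)$ and $b=R+3\sqrt{R\ell}+2\ell$. Taking $u=\min\{1/2,\sqrt{\ell/(2R)}\}$ gives $\Pr(\iota>b)\le e^{-\ell}$.

Draw the $m_j$ as independent copies of $m$. The density ratio $d\bar P/dP=N^{-1}\sum_je^{\iota(x,m_j)}$ has expectation one for each $x$. Split each summand according to whether $\iota\le b$. The first part of the average has variance at most $e^b/N$. The second has expected $P$-integral at most $e^{-\ell}$. Hence

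$$E\,\mathrm{TV}(P,\bar P)\le\tfrac12\sqrt{e^b/N}+e^{-\ell}\le\tfrac32e^{-\ell}<\epsilon.\qquad\square$$

**Lemma A4.** *Let $\Gamma$ be a core, $x\sim N(m,K)$ with $K\in\mathcal K$, and $\xi\sim N(0,I)$. For all real $\tau$ and $b>0$,*

$$\Pr(x^T\Gamma x\le\tau+\log\det K-b)\le\Pr(\xi^T\Gamma\xi\le\tau)+e^{-b/(2\|\Gamma\|)}.$$

**Proof.** By Anderson's inequality [14], shifting a centered Gaussian cannot increase the probability of a symmetric convex set. We may thus take $m=0$. Then $x^T\Gamma x$ has the law of $\xi^T\Gamma\xi+Z$, where $Z=\xi^T\Gamma^{1/2}(K-I)\Gamma^{1/2}\xi$.

Put $\Gamma_0=\Gamma/\|\Gamma\|$ and $B=I-\Gamma_0+\Gamma_0^{1/2}K\Gamma_0^{1/2}\succ0$. Then $Ee^{-Z/(2\|\Gamma\|)}=(\det B)^{-1/2}$. For a unit vector $u$ and $v=\Gamma_0^{1/2}u$, concavity of the scalar logarithm gives

$$\log(u^TBu)=\log(1-v^Tv+v^TKv)\ge v^T(\log K)v.$$

Summing over an eigenbasis of $B$ and using (3) gives $\log\det B\ge(\log\det K)/\|\Gamma\|$. Markov's inequality now yields $\Pr(Z<\log\det K-b)\le e^{-b/(2\|\Gamma\|)}$, which proves the claim. □

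## Appendix C. Proofs of the Theorems

### Appendix C.1. Proof of Theorem 1

**Part (1).** Let $(\Delta,K)$ attain (1) for $R=\log G$, and choose coordinates with $K=I$. Differentiating $\delta(\Delta,e^{tL})$ at $t=0$ for $L\in\mathcal L$ shows that $\Delta$ is a core.

We identify $\Delta$ by reverse water-filling. Let $s_i$ be the eigenvalues of $\Sigma$. Let $\theta$ be the least number in $[1,\infty)$ with $\frac12\sum_i\{\log(s_i/\theta)\}_+\le R$. Either $\theta=1$ or equality holds. Obtain $\Delta_\theta$ from $\Sigma$ by replacing each $s_i$ with $\min(s_i,\theta)$. For feasible $\Delta'$, write

$$2\delta(\Delta',I)+d=\{\mathrm{tr}\Delta'-\theta\log\det\Delta'\}+(\theta-1)\log\det\Delta'.$$

The last term is minimized over the feasible set at $\Delta_\theta$. The term in braces is strictly convex. Its gradient at $\Delta_\theta$ is $-M$, where $M=\theta\Delta_\theta^{-1}-I\succeq0$ and $M(\Sigma-\Delta_\theta)=0$. Its derivative toward $\Delta'$ is therefore $\mathrm{tr}\{M(\Sigma-\Delta')\}\ge0$. It follows that $\Delta=\Delta_\theta$.

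Apply Lemma A2 with $\tilde P=P$, $H=\Delta-I$ and $\beta=\theta-1$. Here

$$\nu=0,\qquad \mathrm{tr}\,\psi(H)=\mathrm{tr}(\Delta\log\Delta),\qquad \mathrm{tr}\{H(\log\Sigma-\log\Delta)\}=2\beta R.$$

Hence $2\,\mathrm{KL}(P\|Q)\ge-\log\det\Delta$. This equals $2D(R)$ because $\mathrm{tr}\Delta=d$.

**Part (2).** Let $(\Delta,K)$ attain (1). Take $\bar P$, with density $\bar f$, from Lemma A3 with $N=G-1$. Let $Q_1=N^{-1}\sum_jN(m_j,K)$ have density $g_1$. Joint convexity gives $\mathrm{KL}(\bar P\|Q_1)\le D(R)$.

Put $\tau=\mathrm{TV}(P,\bar P)\le\epsilon$. If $\tau=0$, we are done. Otherwise, let $g_0$ be the density of $N(0,\|\Sigma\|I)$, so that $f\le\kappa^{d/2}g_0$. Set $g=(1-\tau)g_1+\tau g_0$ and $u=\min(f,\bar f)$. The log-sum inequality gives

$$\mathrm{KL}(P\|Q)\le\int u\log\frac u{(1-\tau)g_1}+\int(f-u)\log\frac{f-u}{\tau g_0}.$$

The second integral is at most $\tau\log(\kappa^{d/2}/\tau)$. The first is at most

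$$\tau+\mathrm{KL}(\bar P\|Q_1)+\int(\bar f-u)\log(g_1/\bar f).$$

Since $0\le\bar f-u\le\bar f$ and $\int(\bar f-u)=\tau$, Jensen's inequality bounds this last integral by $\tau\log(1/\tau)$. Finally, $\tau$ and $\tau\log(1/\tau)$ are both at most $\sqrt\epsilon$. □

### Appendix C.2. Proof of Theorem 2

**Part (1).** Apply Lemma A3 with $\Delta$ equal to a minimizer in (2).

**Part (2).** We use a change of measure, in the spirit of [15]. The case $\Gamma=I$ is trivial. Suppose that $\mathrm{TV}(P,Q)\le\epsilon$, and let $\tilde P$ have density proportional to $\min(f,g)$. This density is at most $e^\eta\min(f,g)$, so

$$\mathrm{KL}(\tilde P\|Q)\le\eta,\qquad \nu+\delta(\tilde\Sigma,\Sigma)=\mathrm{KL}(\tilde P\|P)\le\eta.$$

Let $0<\beta\le1/\|\Gamma\|$ and $H=\beta(I-\Gamma)$. Since $\|\Gamma\|\ge1$, we have $H\preceq\beta I\preceq I$, and $I+H$ is a core. Add the inequality of Lemma A2 to that of Lemma A1 for $(\tilde\Sigma,\Sigma,-H)$. The terms containing $\log\tilde\Sigma$ cancel, leaving

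$$4\eta+2\beta\log G\ge\beta\,\mathrm{tr}\{(I-\Gamma)\log\Sigma\}-2\beta^2\|I-\Gamma\|_F^2.$$

The choice $\beta=\min\{\sqrt\eta/\|I-\Gamma\|_F,\,1/\|\Gamma\|\}$ proves (5).

**Part (3).** In these coordinates $\Sigma\succeq I$. The space $E=\ker(\Sigma-I)$ is nonzero, since otherwise $I$ could be scaled up. The positive semidefinite matrices with trace $d$ and range in $E$ form a nonempty compact convex set $\mathcal S$.

Suppose that $\mathcal S$ contains no core. Its orthogonal projection onto $\mathcal L$ then misses $I$. By separation, some $L\in\mathcal L$ satisfies $\max_{\Gamma\in\mathcal S}\mathrm{tr}(\Gamma L)<\mathrm{tr}L$. After adding a multiple of $I$ to $L$, the left side is negative and the right side is positive. In particular, $L$ is negative definite on $E$.

For small $t>0$, the diagonal blocks of $\Sigma-e^{tL}$ on $E$ and $E^\perp$ are bounded below by $ctI$ and $cI$ for some $c>0$. The off-diagonal block is $O(t)$. Thus $e^{tL}\preceq\Sigma$ and $\det e^{tL}>1$, contradicting optimality.

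Hence $\mathcal S$ contains a core $\Gamma$. It satisfies $\Gamma\log\Sigma=0$, which gives equality in (4). The last assertion follows from (5), because $\|\Gamma\|\le d$ and $\|I-\Gamma\|_F^2=\|\Gamma\|_F^2-d\le d^2$. □

### Appendix C.3. Proof of Theorem 3

We use the following form of Szegő's theorem. For continuous symbols $\phi$ and $s>0$,

$$d^{-1}\mathrm{tr}\{T(\phi)\log T(s)\}\to\int\phi\log s\,d\mu.\tag{A2}$$

Indeed, for trigonometric polynomials, the diagonal entries of $T(\phi)T(s)^k$ are bounded, and all but $o(d)$ of them equal $\int\phi s^kd\mu$. The bound $\|T(\phi)\|\le\sup|\phi|$ extends the resulting limit to continuous symbols. Polynomial approximation of the logarithm on $[\min s,\max s]$ then gives (A2).

**Upper bound.** Kantorovich duality for a continuous cost on a compact space [16] provides continuous functions $a,b$ such that

$$a(\omega_1)+b(\omega_2)\le\log s(\omega),\qquad\int(a+b)\,d\mu=\min_\gamma\int\log s\,d\gamma.$$

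Thus $2w$ is the integral of the continuous nonnegative function $\log s-a-b$, and $w=0$ forces $s$ to factorize.

Since $s(-\omega)=s(\omega)$, we may replace $a$ and $b$ by their even parts. Then $T(e^{a+b})\in\mathcal K$ and $T(e^{a+b})\preceq\Sigma$. By (A2) with $\phi=1$, $\limsup W/d\le w$. Theorem 2(1) gives $\limsup d^{-1}\log G_\epsilon\le w$.

**Lower bound.** Fix $w'<w$. Symmetrize an optimal $\gamma$ under $\omega\mapsto-\omega$, and convolve it with a product Fejér kernel of sufficiently high order. This gives a continuous symmetric density $\phi\ge0$ with uniform marginals and

$$w'':=\tfrac12\int(1-\phi)\log s\,d\mu>w'.$$

The Fourier coefficients of $\phi$ at $(k,0)$ and $(0,k)$ vanish for $k\ne0$, so $\Gamma=T(\phi)$ is a core. With $M=\sup\phi\ge1$, we have $\|\Gamma\|\le M$ and $\|I-\Gamma\|_F\le M\sqrt d$. For $\epsilon=1-e^{-cd}$, (5) and (A2) give

$$d^{-1}\log G_\epsilon\ge w''-(3\sqrt c+2c)M-o(1).$$

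For small $c$, this eventually exceeds $w'$. This proves part (2), and hence the lower bound in part (1). □

### Appendix C.4. Proof of Theorem 4

**Step 1: coordinates and the first term.** The eigenvalues of $A_p$ are $2\cos\omega_k$, where $\omega_k=k\pi/(p+1)$, and they are symmetric about zero. After orthogonal row and column transformations,

$$\Sigma=\mathrm{diag}\{(1-y_{kl})^{-1}\},\qquad y_{kl}=\tfrac\rho2(\cos\omega_k-\cos\omega_l).$$

The matrix $\mathrm{diag}(e^{y_{kl}})$ belongs to $\mathcal K$ and has determinant one. Whitening by it preserves $\det\Sigma$ and gives

$$\Sigma=\mathrm{diag}(e^{c_{kl}}),\qquad c_{kl}=-\log(1-y_{kl})-y_{kl}\ge y_{kl}^2/4,\qquad c_{kk}=0.$$

For any doubly stochastic $p\times p$ matrix $\Pi$, the $d\times d$ matrix $\mathrm{diag}(p\Pi_{kl})$ is a core. Taking $\Pi=I_p$ in (4), and $K=I$ in (2), proves $W=\frac12\log\det\Sigma$.

The integrand defining $w_\rho$ is monotone in each variable. Its absolute value is at most $C+2|\log\omega_i|$ for either $i$. Comparing the sum over eigenvalues with the integral therefore gives $W=w_\rho p^2+O(p)$. The bound $c_{kl}\ge y_{kl}^2/4$ shows that $w_\rho>0$.

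Put $\sigma(t)=8^{-1/2}\pi\rho\sin\pi t$. Uniformly for $|k-l|=O(p^{3/5})$, Taylor expansion gives

$$c_{kl}=\sigma(k/p)^2(k-l)^2/p^2+O(p^{-6/5}).\tag{A3}$$

Define $S_\rho$ and $\alpha$ by

$$S_\rho=\int_0^1\sigma^{2/3}=\tfrac12(\pi\rho)^{2/3}S,\qquad \tfrac{16}{15}\alpha^{5/2}S_\rho=8z^2.\tag{A4}$$

The constant in braces in (8) is $\alpha S_\rho/2$. It remains to prove that

$$2(W-\log G_\epsilon)/p^{6/5}\to\alpha S_\rho.\tag{A5}$$

The parabolic profiles used below also arise in quadratically regularized optimal transport [17].

**Step 2: construction.** Fix a nonzero continuous function $a\ge0$ with compact support in $(0,1)$ such that

$$t_a^2:=\tfrac{16}{15}\int_0^1a^{5/2}/\sigma<8z^2.$$

Put $a_k=p^{-4/5}a(k/p)$ and $v_{kl}=(a_k-c_{kl})_+$. Set $K=I_p\otimes\mathrm{diag}(e^{a_k})$ and $\Sigma'=\mathrm{diag}(e^{c_{kl}+v_{kl}})$, so that $K\preceq\Sigma'$.

If $v_{kl}>0$, then $k/p$ lies in the support of $a$ and $|y_{kl}|=O(p^{-2/5})$. Hence $|k-l|=O(p^{3/5})$. By (A3) and Riemann summation, $\max v_{kl}\to0$, $\sum v_{kl}=O(p^{4/5})$, and

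$$\sum v_{kl}^2\to\int_0^1\!\!\int_{\mathbb R}\{a(t)-\sigma(t)^2u^2\}_+^2\,du\,dt=t_a^2.$$

Under $P$, the log-likelihood ratio of $N(0,\Sigma')$ is $Y=\frac12\sum\{(1-e^{-v_{kl}})\xi_{kl}^2-v_{kl}\}$, with independent standard normal $\xi_{kl}$. By Lyapunov's theorem, it converges in law to $N(-t_a^2/4,t_a^2/2)$. Consequently,

$$\mathrm{TV}\{P,N(0,\Sigma')\}=E(1-e^Y)_+\to2\Phi(t_a/\sqrt8)-1<\epsilon.$$

Apply Lemma A3 to $(\Sigma',K)$ with a sufficiently small fixed tolerance. Its remainder is $O(p)$, so the triangle inequality gives

$$\log G_\epsilon\le\tfrac12\log\frac{\det\Sigma'}{\det K}+O(p)=W-\tfrac12p^{6/5}\Big\{\int_0^1a+o(1)\Big\}.$$

By (A4), we may let $a$ increase to $\alpha\sigma^{2/3}$. The lower limit in (A5) is thus at least $\alpha S_\rho$.

**Step 3: a core for the converse.** Fix a positive step function $h$ on $[0,1]$. Divide $\{1,\dots,p\}$ into the corresponding intervals on which $h(k/p)$ is constant. On one such interval, relabeled $\{1,\dots,N\}$, let $\chi$ be the probability mass function on $\mathbb Z$ proportional to $\{1-j^2/(h^2p^{6/5})\}_+$. Set

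$$\Pi_{kl}=\chi(k-l)+\chi(k+l-1)+\chi(2N+1-k-l).$$

Set $\Pi_{kl}=0$ between different intervals. For large $p$, this is a symmetric reflected random walk kernel, and so is doubly stochastic.

Let $\Gamma=\mathrm{diag}(p\Pi_{kl})$ and $F=\|\Gamma\|_F$. The entries of $\Pi$ are $O(p^{-3/5})$ and vanish unless $|k-l|=O(p^{3/5})$. The reflected terms affect only $O(p^{3/5})$ rows. The density $\frac3{4h}(1-u^2/h^2)_+$ has squared $L^2$ norm $3/(5h)$ and variance $h^2/5$. By (A3),

$$\|\Gamma\|=O(p^{2/5}),\qquad F^2\sim p^{12/5}\int_0^1\frac3{5h},\qquad \mathrm{tr}(\Gamma\Sigma)-d\sim p^{6/5}\int_0^1\frac{\sigma^2h^2}5.\tag{A6}$$

We have $\|\Gamma\|/F\to0$, and $e^{c_{kl}}\to1$ uniformly where $\Pi_{kl}>0$. Lyapunov's theorem shows that $x^T\Gamma x$, centered at its mean and divided by $\sqrt2F$, is asymptotically standard normal under both $P$ and $N(0,I)$.

**Step 4: the converse.** Let $G=G_\epsilon$, and let $Q\in\mathcal Q_G$ satisfy $\mathrm{TV}(P,Q)\le\epsilon$. Put $b=p^{11/10}$ and $\Lambda=2(W-\log G)-4b$. Call component $j$ *narrow* if $\log\det K_j<\Lambda$. For each narrow component, define

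$$E_j=\{x:(x-m_j)^TK_j^{-1}(x-m_j)\le d+b\},$$

and let $E$ be the union of these sets. Chebyshev's inequality gives $Q_j(E^c)\le2d/b^2=o(1)$ for narrow $j$.

On $E_j\cap\{x^T\Sigma^{-1}x\ge d-b\}$, we have

$$f/g_j\le e^{b+\Lambda/2-W}=e^{-b}/G.$$

Summing over $j$ gives $P(E)\le e^{-b}+2d/b^2=o(1)$. Therefore the set

$$\mathcal A=\{x:x^T\Gamma x\le\mathrm{tr}(\Gamma\Sigma)+\sqrt2Fz\}\setminus E$$

satisfies $P(\mathcal A)\to\Phi(z)$.

Suppose that, for some fixed $z'>z$ and infinitely many $p$,

$$\Lambda-b\ge\mathrm{tr}(\Gamma\Sigma)-d+\sqrt2F(z+z').$$

Lemma A4 with $\tau=d-\sqrt2Fz'$ then gives $Q_j(\mathcal A)\le\Phi(-z')+o(1)$, uniformly over the components that are not narrow. The narrow components give $\mathcal A$ probability $o(1)$, also uniformly. Along this subsequence, we eventually have

$$\mathrm{TV}(P,Q)\ge\Phi(z)-\Phi(-z')-o(1)>\epsilon,$$

which is a contradiction. By (A6), the upper limit in (A5) is therefore at most

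$$\int_0^1\frac{\sigma^2h^2}5+\sqrt8\,z\Big(\int_0^1\frac3{5h}\Big)^{1/2}.$$

Let $h$ approximate $\min(M,\alpha^{1/2}\sigma^{-2/3})$ uniformly, and then let $M\to\infty$. By (A4), the two terms tend to $\alpha S_\rho/5$ and $4\alpha S_\rho/5$. This proves (A5). □

## References

1. Viroli, C. Finite mixtures of matrix normal distributions for classifying three-way data. *Stat. Comput.* **2011**, *21*, 511–522.
2. Gao, X.; Shen, W.; Zhang, L.; Hu, J.; Fortin, N.; Frostig, R.; Ombao, H. Regularized matrix data clustering and its application to image analysis. *Biometrics* **2021**, *77*, 890–902.
3. Heo, J.; Baek, J. A penalized matrix normal mixture model for clustering matrix data. *Entropy* **2021**, *23*, 1249.
4. Cappozzo, A.; Casa, A.; Fop, M. Sparse model-based clustering of three-way data via lasso-type penalties. *arXiv* **2023**, arXiv:2307.10673.
5. Hoff, P.; McCormack, A.; Zhang, A.R. Core shrinkage covariance estimation for matrix-variate data. *arXiv* **2022**, arXiv:2207.12484.
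6. Song, D.; Hero, A.O. On separability of covariance in multiway data analysis. *arXiv* **2023**, arXiv:2302.02415.
7. Ma, Y.; Wu, Y.; Yang, P. On the best approximation by finite Gaussian mixtures. *arXiv* **2024**, arXiv:2404.08913.
8. Wyner, A.D. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* **1975**, *21*, 163–179.
9. Xu, G.; Liu, W.; Chen, B. A lossy source coding interpretation of Wyner's common information. *IEEE Trans. Inf. Theory* **2016**, *62*, 754–768.
10. Sula, E.; Gastpar, M. On Wyner's common information in the Gaussian case. *arXiv* **2019**, arXiv:1912.07083.
11. Yu, L.; Tan, V.Y.F. Wyner's common information under Rényi divergence measures. *IEEE Trans. Inf. Theory* **2018**, *64*, 3616–3632.
12. Bhatia, R. *Matrix Analysis*; Springer: New York, NY, USA, 1997; Chapters V and IX.
13. Cuff, P. Distributed channel synthesis. *IEEE Trans. Inf. Theory* **2013**, *59*, 7071–7096.
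14. Anderson, T.W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Am. Math. Soc.* **1955**, *6*, 170–176.
15. Tyagi, H.; Watanabe, S. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory* **2020**, *66*, 689–703.
16. Villani, C. *Optimal Transport: Old and New*; Springer: Berlin, Germany, 2009; Chapter 5.
17. Garriz-Molina, A.; González-Sanz, A.; Mordant, G. Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. *arXiv* **2024**, arXiv:2407.21528.
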